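# A Short Proof of the Equivalence Between Substitutability and M♮-convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Farooq and Shioura proved that a function on the integer lattice with a nonempty bounded effective domain is M♮-convex if and only if all its linear perturbations are substitutable, in either of two senses. We give a short proof that uses only the definitions. It treats both senses at once and derives the exchange inequality directly, by considering a counterexample whose two vectors have a minimal componentwise maximum.

**Keywords:** substitutability, discrete convex analysis, exchange property, choice function, stable marriage

## 1 Introduction

Existence theorems for stable matchings usually assume that preferences are substitutable: an item chosen from a large menu is still chosen from a smaller menu containing it. The M♮-convex functions of Murota–Shioura [9] give rise to such preferences, and Eguchi–Fujishige–Tamura [1] and Fujishige–Tamura [4] built models of two-sided markets on this fact. This note concerns the converse.

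Let $V$ be a nonempty finite set and $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$. Write $\operatorname{dom}f=\{x\mid f(x)<+\infty\}$ and

$$X^*(f,z)=\arg\min\{f(x)\mid x\in\operatorname{dom}f,\ x\le z\}\qquad(z\in\mathbf Z^V).$$

The componentwise minimum and maximum are denoted by $\wedge$ and $\vee$. Since minimizers need not be unique, substitutability has two forms.

**(SC¹)** If $z_1\ge z_2$ and $X^*(f,z_2)\ne\emptyset$, then each $x_1\in X^*(f,z_1)$ admits an $x_2\in X^*(f,z_2)$ with $z_2\wedge x_1\le x_2$.

**(SC²)** If $z_1\ge z_2$ and $X^*(f,z_1)\ne\emptyset$, then each $x_2\in X^*(f,z_2)$ admits an $x_1\in X^*(f,z_1)$ with $z_2\wedge x_1\le x_2$.

For $p\in\mathbf R^V$ put $f[p](x)=f(x)+\sum_{w\in V}p(w)x(w)$. We say that $f$ satisfies $(\mathrm{SC}^i_{\mathrm G})$ if $f[p]$ satisfies $(\mathrm{SC}^i)$ for every $p\in\mathbf R^V$.

**Theorem 1.1** (Farooq–Shioura [2]). *If $\operatorname{dom}f$ is nonempty and bounded, then*

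$$f\text{ is M}^\natural\text{-convex}\iff(\mathrm{SC}^1_{\mathrm G})\iff(\mathrm{SC}^2_{\mathrm G}).$$

Nonemptiness, which is part of the definition of M♮-convexity, is implicit in [2]. The case of set functions is due to Farooq–Tamura [3]. See [7, 11] for surveys of related characterizations.

The only earlier proof of the full theorem that we know is the original one. It first deduces $(\mathrm{SC}^1_{\mathrm G})$ from $(\mathrm{SC}^2_{\mathrm G})$ by a perturbation argument. It then proves, in seven lemmas, a weak exchange property for the sets $\arg\min f[p]$. Finally it invokes two further theorems: that this property characterizes M♮-convex sets, and that M♮-convexity of a function with bounded domain is determined by these sets [6, Theorem 6.30].

The proof below needs none of these steps and quotes no theorem. We take a counterexample $(x,y,u)$ to the exchange inequality for which $z=x\vee y$ is minimal. This ordering suits substitutability, which concerns upper bounds only. Two applications of substitutability show that $y$ may be replaced by the vector obtained from $z$ by lowering its $u$-th component by one. A few exchanges then give a contradiction.

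Several ingredients are borrowed. The choice of a linear term in Lemma 3.3 and the choice of a best neighbor in Section 3.3 come from proofs of local exchange theorems by Murota [6] and Murota–Shioura [10]; see the exposition in [8, Section 3.1]. Those proofs minimize the distance between $x$ and $y$ instead of $x\vee y$. Fixing components by large negative coefficients is a device also used in [2], and moving a price until a tie occurs is familiar from work on gross substitutes such as [5].

## 2 Preliminaries on M♮-convexity

For $x\in\mathbf Z^V$ let $\operatorname{supp}^+(x)=\{w\mid x(w)>0\}$ and $\operatorname{supp}^-(x)=\{w\mid x(w)<0\}$. The unit vector of $u\in V$ is $\chi_u$. We use an extra symbol $0\notin V$, with $\chi_0$ the zero vector.

By a *triple* we mean $(x,y,u)$ with $x,y\in\operatorname{dom}f$ and $u\in\operatorname{supp}^+(x-y)$. Its *join* is $x\vee y$, and its *partners* are the elements of $\operatorname{supp}^-(x-y)\cup\{0\}$. The triple is *violating* if every partner $v$ satisfies

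$$f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v)>f(x)+f(y).\tag{2.1}$$

In these terms, the usual definition by the exchange property says that $f$ is *M♮-convex* if $\operatorname{dom}f\ne\emptyset$ and no triple is violating.

Linear terms cancel in (2.1). Hence $f$ and $f[p]$ have the same violating triples, a fact that we use throughout.

## 3 Proofs

One direction of Theorem 1.1 is known from [1, 3, 4]. We include its standard proof (cf. [2, Theorem 4.1]) in Section 3.1.

**Theorem 3.1.** *Every M♮-convex function satisfies $(\mathrm{SC}^1_{\mathrm G})$ and $(\mathrm{SC}^2_{\mathrm G})$.*

For the converse we need substitutability only when the choice from the larger menu is unique.

**(SC$^0_{\mathrm G}$)** If $p\in\mathbf R^V$, $z_1\ge z_2$, $X^*(f[p],z_1)=\{x_1\}$ and $X^*(f[p],z_2)\ne\emptyset$, then some $x_2\in X^*(f[p],z_2)$ satisfies $z_2\wedge x_1\le x_2$.

This follows immediately from either $(\mathrm{SC}^1_{\mathrm G})$ or $(\mathrm{SC}^2_{\mathrm G})$. Theorem 1.1 is therefore a consequence of Theorem 3.1 and the next result, proved in Sections 3.2 and 3.3.

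**Theorem 3.2.** *If $\operatorname{dom}f$ is nonempty and bounded from below, and $f$ satisfies $(\mathrm{SC}^0_{\mathrm G})$, then $f$ is M♮-convex.*

### 3.1 Proof of "$f$ is M♮-convex $\Longrightarrow(\mathrm{SC}^1_{\mathrm G})$ and $(\mathrm{SC}^2_{\mathrm G})$"

Let $g=f[p]$, $z_1\ge z_2$, and $x_i\in X^*(g,z_i)$ for $i=1,2$. Suppose that $x_2(u)<\min\{z_2(u),x_1(u)\}$ for some $u$. The triple $(x_1,x_2,u)$ has a partner $v$ for which

$$x_1'=x_1-\chi_u+\chi_v,\qquad x_2'=x_2+\chi_u-\chi_v$$

satisfy $g(x_1')+g(x_2')\le g(x_1)+g(x_2)$. As $x_1'\le x_1\vee x_2\le z_1$ and $x_2'\le z_2$, we get $x_i'\in X^*(g,z_i)$ for both $i$. Moreover,

$$\|x_1'-x_2\|_1=\|x_1-x_2'\|_1<\|x_1-x_2\|_1.$$

Thus, if either of $x_1,x_2$ is given and the other is chosen nearest to it, then $z_2\wedge x_1\le x_2$. ∎

### 3.2 Reduction of a minimal violating triple

Let $f$ be as in Theorem 3.2, and suppose that a violating triple exists. Since $\operatorname{dom}f$ is bounded from below, we can fix a componentwise minimal vector $z$ among the joins of violating triples. The set $D=\{b\in\operatorname{dom}f\mid b\le z\}$ is finite, and

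$$\text{every violating triple with both vectors in }D\text{ has join }z.\tag{3.1}$$

We first split (2.1) into two separate inequalities.

**Lemma 3.3.** *Let $(x,y,u)$ be violating and $N=\operatorname{supp}^-(x-y)$. There is $p\in\mathbf R^V$ such that $g=f[p]$ satisfies*

$$g(x-\chi_u+\chi_v)>g(x)\qquad(v\in N\cup\{0\}),\tag{3.2}$$

$$g(y+\chi_u-\chi_v)>g(y)\qquad(v\in N\cup\{0\}).\tag{3.3}$$

*The components of $p$ outside $N\cup\{u\}$ may be chosen freely.*

*Proof.* With $p(0)=0$, the two inequalities for $v$ say that

$$f(x)-f(x-\chi_u+\chi_v)<p(v)-p(u)<f(y+\chi_u-\chi_v)-f(y).$$

By (2.1) this open interval, possibly unbounded, is nonempty. Choose $p(u)$ to meet the condition for $v=0$, and then choose $p(v)$ for each $v\in N$. ∎

The next lemma is the only place where substitutability is used.

**Lemma 3.4.** *If $(x,y,u)$ is a violating triple with join $z$, then so is $(x,z-\chi_u,u)$.*

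*Proof.* We may assume $y+\chi_u\ne z$. Put $N=\operatorname{supp}^-(x-y)$ and $W=V\setminus(N\cup\{u\})$. Then $x<z$ on $N$ and $x=z$ on $W\cup\{u\}$.

Take $g=f[p]$ from Lemma 3.3 with $p=-M$ on $W$. For large $M$, inequality (3.3) also holds for $v\in W$, and $g(b)>g(x)$ for every $b\in D$ that differs from $z$ somewhere on $W$. These conditions and (3.2), (3.3) are finitely many strict inequalities. After a small change of $p$, we may therefore also assume that $g$ is injective on $D$.

Let $a$ be the minimizer of $g$ on $\{b\in D\mid b(u)=z(u)\}$. This set contains $x$, so $a=z$ on $W$.

We claim that $X^*(g,z)\ne\{a\}$. Otherwise $(\mathrm{SC}^0_{\mathrm G})$, with $z_1=z$ and $z_2=y+\chi_u$, gives $b\in X^*(g,y+\chi_u)$ with $b(u)=y(u)+1$. For each partner $v$ of $(b,y,u)$ we have $b-\chi_u+\chi_v\le y+\chi_u$, and hence $g(b-\chi_u+\chi_v)\ge g(b)$. Adding (3.3), which now holds for all $v\ne u$, shows that $(b,y,u)$ is violating. Its join is $y+\chi_u\ne z$, contrary to (3.1).

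Next we lower $p(u)$ until $a$ becomes a minimizer. Put $g_t=f[p-t\chi_u]$ and

$$\tau=\max\left\{\frac{g(a)-g(b)}{z(u)-b(u)}\ \middle|\ b\in D,\ b(u)<z(u)\right\},$$

where $b=y$ is among the candidates. For $t>\tau$ we have $X^*(g_t,z)=\{a\}$, so the claim gives $\tau\ge0$. For $t=\tau$, the minimum of $g_t$ over $\{b\in D\mid b\le z-\chi_u\}$ equals $g_t(a)$.

Since $D$ is finite, we can take $t>\tau$ so close to $\tau$ that $X^*(g_t,z-\chi_u)\subseteq X^*(g_\tau,z-\chi_u)$. Applying $(\mathrm{SC}^0_{\mathrm G})$ to $g_t$ with $z_1=z$ and $z_2=z-\chi_u$, we obtain $c\in D$ with

$$a-\chi_u\le c\le z-\chi_u,\qquad g_\tau(c)=g_\tau(a).$$

In particular, $c=z$ on $W$, $c(u)=z(u)-1$, and $g(c)=g(a)-\tau\le g(a)$.

Each partner $v$ of $(x,c,u)$ lies in $N\cup\{0\}$, and the definition of $a$ gives

$$g(c+\chi_u-\chi_v)\ge g(a)\ge g(c).$$

Adding (3.2) shows that $(x,c,u)$ is violating. By (3.1), $x\vee c=z$, which forces $c=z$ on $N$. Hence $c=z-\chi_u$. ∎

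**Corollary 3.5.** *No triple of the form $(z-\chi_u,b,v)$ with $u\in V$ and $b\in D$ is violating.*

*Proof.* Such a triple would have join $z$ by (3.1), so $b(u)=z(u)$ and $v\ne u$. By Lemma 3.4, $(z-\chi_u,z-\chi_v,v)$ would be violating. But the exchange with partner $u$ merely swaps these two vectors. ∎

### 3.3 Proof of "$(\mathrm{SC}^0_{\mathrm G})\Longrightarrow f$ is M♮-convex"

By Lemma 3.4 there is a violating triple $(x,y,u)$ with join $z$ and $y=z-\chi_u$. Put $d=z-x\ge0$. Then $x-y=\chi_u-d$ and $N=\operatorname{supp}^-(x-y)=\operatorname{supp}^+(d)$. We have $\|d\|_1\ge2$, since otherwise $d=\chi_v$ for a partner $v$, and that exchange merely swaps $x$ and $y$.

Take $g$ from Lemma 3.3, and choose $v\in N$ minimizing $g(y-\chi_v)$. This value is finite. Indeed, $(y,x,v)$ is not violating by Corollary 3.5, and its partners are $u$ and $0$. The exchange with $u$ increases the sum of the values by (3.2) and (3.3), so the exchange with $0$ does not. Thus $y-\chi_v\in D$.

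The triple $(x,y-\chi_v,u)$ has join $z-\chi_v$, so it is not violating by (3.1). Hence some $w\in\operatorname{supp}^+(d-\chi_v)\cup\{0\}$ satisfies

$$g(x)+g(y-\chi_v)\ge g(x-\chi_u+\chi_w)+g(z-\chi_v-\chi_w).\tag{3.4}$$

We may assume $w\in N$. For if $w=0$, pick $w'\in\operatorname{supp}^+(d-\chi_v)$, which is possible as $\|d\|_1\ge2$. The triple $(z-\chi_v,x-\chi_u,w')$ has join $z-\chi_v$, and its only partner is $0$. By (3.1), replacing $w=0$ by $w'$ does not increase the right-hand side of (3.4).

Put $b=z-\chi_v-\chi_w$, where $v=w$ is allowed. By (3.4), (3.2) and the choice of $v$,

$$g(b)<g(y-\chi_v)\le g(y-\chi_w).$$

In particular $b\in D$. By (3.3), both $g(z-\chi_v)$ and $g(z-\chi_w)$ exceed $g(y)$. Therefore

$$g(y-\chi_v)+g(z-\chi_w)>g(y)+g(b),$$

$$g(z-\chi_v)+g(y-\chi_w)>g(y)+g(b).$$

These are the inequalities (2.1) for the triple $(y,b,v)$ and its two partners, $0$ and $u$. So $(y,b,v)$ is violating, which contradicts Corollary 3.5. This proves Theorem 3.2, and with it Theorem 1.1. ∎

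## 4 Concluding Remarks

Theorems 3.1 and 3.2 show that M♮-convexity, $(\mathrm{SC}^0_{\mathrm G})$, $(\mathrm{SC}^1_{\mathrm G})$ and $(\mathrm{SC}^2_{\mathrm G})$ are all equivalent whenever $\operatorname{dom}f$ is nonempty and bounded from below. This covers, for instance, functions whose effective domain is the whole nonnegative orthant.

The lower bound cannot simply be dropped. For $f(x)=-x^2$ on $\mathbf Z$, every set $X^*(f[p],z)$ is empty, so the three substitutability conditions hold vacuously. Yet $f(2)+f(0)<2f(1)$, and $f$ is not M♮-convex.
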